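\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\spnewtheorem*{assumption}{Assumption}{\bfseries}{\itshape}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\mathbb}
\newcommand{\wh}{\widehat}
\newcommand{\mix}{\boldsymbol{\alpha}}
\newcommand{\av}[1]{\bigl\langle #1 \bigr\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Learning From Non-iid Data With a Single Moment: A Short Proof of Fast Rates for Multiclass Plug-in Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the fast learning rates of Dinh, Ho, Cuong, Nguyen and Nguyen for one-vs-all local polynomial classifiers.
One argument covers both exponentially strongly mixing data and drifting concepts.
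It bounds a single moment of the estimation error, and uses no exponential inequality, no exceptional event for the design matrix, and no peeling.
The constants do not depend on the number of classes, and a slower drift is allowed.
We also make explicit a moment condition on the kernel that the original proof uses tacitly, and show that the rates are false if it is omitted.
\end{abstract}

\section{Introduction}

A plug-in classifier estimates the conditional probability of each label and predicts the label with the largest estimate.
Audibert and Tsybakov \cite{AT} showed that, under the margin assumption \cite{Tsy}, binary plug-in classifiers built from local polynomial estimators can learn from iid data at rates faster than $n^{-1/2}$, and even faster than $n^{-1}$.
Dinh et al.\ \cite{Dinh} extended these rates to the one-vs-all multiclass classifier and to two kinds of non-iid data: exponentially strongly mixing sequences and converging drifting concepts.

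The proof in \cite{Dinh} follows the plan of \cite{AT}.
It first derives an exponential tail bound for the estimator, treating separately the event that the design matrix has a small eigenvalue.
This is done once with a Bernstein inequality for mixing sequences \cite{MM} and once with a Bernstein inequality for independent sequences.
The tail bound is then summed over dyadic shells, a step known as peeling.
We know of no other proof of the non-iid results.

In this paper, we prove both results in three elementary steps, working with one even moment $q>1+\alpha$, where $\alpha$ is the margin exponent.
(1) The $q$-th moment of a kernel average is bounded by adding its terms one at a time and using the binomial theorem.
(2) The error of the clipped estimator is bounded by kernel averages, through an inequality that holds for \emph{every} sample, even when the design matrix is singular.
(3) One integral turns the moment bound into an excess risk bound.
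No concentration or moment inequality for sums is imported, and no lemma of \cite{AT} or \cite{Dinh} is assumed.

One hypothesis of \cite{Dinh} needs a correction.
The bias estimate in that paper relies on a moment of the kernel being finite, which does not follow from the listed assumptions.
We state this condition, which Gaussian and compactly supported kernels satisfy, and give a counterexample to both theorems without it.
Apart from this correction, we prove the theorems as stated, with the same classifier, bandwidths and rates.

Several of our ideas have precedents.
The closest work is that of Puchkin and Spokoiny \cite{PS}, who pass from moments of the pointwise error to the multiclass excess risk in their analysis of nearest neighbor rules with iid data.
Step (3) is a version of their Lemma A.4, although they obtain their moments from exponential deviation bounds.
Step (2) adapts the usual perturbation bound for linear systems, and is a matrix counterpart of the ratio inequalities that Doukhan and Lang \cite{DL} use for the Nadaraya--Watson estimator.
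Step (1) is a bound of Rosenthal type (see \cite{Rio} for much more general ones).
Its proof uses the splitting of a sample into residue classes \cite{Hoe,MM} and the classical covariance inequality for mixing sequences \cite{Ibr}.
Our contribution is to combine these ideas so that each is needed only in a form that takes a few lines to prove.

\section{Preliminaries}

\subsection{Settings}

The training data are $Z_i=(X_i,Y_i)\in\bb R^d\times\{1,\ldots,m\}$ for $1\le i\le n$, where $m\ge2$.
A test example $(X,Y)$ is drawn from $\mb P$ independently of them.
Let $\eta_j(X)\triangleq\mb P(Y=j\mid X)$, and let $\eta_{(1)}\ge\eta_{(2)}$ be the two largest of $\eta_1,\ldots,\eta_m$.
A classifier $f$ has risk $R(f)\triangleq\mb P(Y\ne f(X))=1-\mb E\,\eta_{f(X)}(X)$, which is smallest for $f^*\triangleq\arg\max_j\eta_j$.
Hence a trained classifier $\wh f_n$ has excess risk
\begin{equation}
\label{eq:risk}
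\mc E(\wh f_n)\triangleq\mb E R(\wh f_n)-R(f^*)=\int\mb E\bigl[\eta_{(1)}(x)-\eta_{\wh f_n(x)}(x)\bigr]\,\mb P_X(dx).
\end{equation}

We make the following two assumptions of \cite{AT,Dinh} throughout.
Fix $\beta,L>0$ and let $\ell\triangleq\lfloor\beta\rfloor$.\footnote{In \cite{AT}, $\lfloor\beta\rfloor$ is the largest integer strictly less than $\beta$. Our proofs only use $\ell\le\beta$, so they also apply to the usual integer part.}
The \emph{H\"older assumption} says that each $\eta_j$ is $\ell$ times continuously differentiable and that its Taylor polynomial $\eta_{j,x}$ of degree $\ell$ at $x$ satisfies
\[
|\eta_j(x')-\eta_{j,x}(x')|\le L\|x'-x\|^\beta\qquad\text{for all }x,x'\in\bb R^d.
\]
The \emph{strong density assumption} says that $\mb P_X$ has a density $\mu$ that vanishes outside a compact set $A$, that $0<\mu_{\min}\le\mu\le\mu_{\max}<\infty$ on $A$, and that for some $c_0,r_0>0$,
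\[
\vol(A\cap B(x,r))\ge c_0\vol B(x,r)\qquad\text{for all }x\in A,\ 0<r\le r_0.
\]
Here $\vol$ is Lebesgue measure and $B(x,r)$ is a closed Euclidean ball.

In both scenarios of this paper, every $X_i$ has distribution $\mb P_X$.
We write $\eta^i_j(X_i)\triangleq\mb P(Y_i=j\mid X_i)$ and measure the drift of the labels by
\[
\delta_i\triangleq\max_j\sup_{x\in A}|\eta^i_j(x)-\eta_j(x)|\le1,\qquad\bar\delta_n\triangleq\frac1n\sum_{i=1}^n\delta_i.
\]
Dependence is measured by the mixing coefficients
\[
\mix(k)\triangleq\sup|\mb P(A_1\cap A_2)-\mb P(A_1)\mb P(A_2)|,
\]
with the supremum over all $t\ge1$, $A_1\in\sigma(Z_i:i\le t)$ and $A_2\in\sigma(Z_i:i\ge t+k)$.

For a vector or matrix, $\|\cdot\|$ is the Euclidean norm of its entries.
For a random scalar, vector or matrix $V$, we put $\|V\|_q\triangleq(\mb E\|V\|^q)^{1/q}$.

\subsection{Margin Assumption}

The last assumption on $\mb P$ says that near ties between the two best labels are rare.

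\begin{assumption}[Margin Assumption]
For some $C_0>0$ and $\alpha\ge0$, the gap $\Delta\triangleq\eta_{(1)}-\eta_{(2)}$ satisfies $\mb P_X(\Delta\le t)\le C_0t^\alpha$ for every $t>0$.
\end{assumption}

From now on, $q$ is the smallest even integer greater than $1+\alpha$.

\section{The One-vs-All Plug-in Classifier}
\label{sec:classifier}

Fix a kernel $K\ge0$, a bandwidth $h>0$ and a point $x$, and let $U_i\triangleq(X_i-x)/h$.
For each class $j$, we minimize
\[
\sum_{i=1}^n\bigl(\mb 1_{\{Y_i=j\}}-p(U_i)\bigr)^2K(U_i)
\]
over the polynomials $p$ of degree at most $\ell$.
If the minimizer $p_j$ is unique, $\wh\eta_{n,j}(x)$ is the point of $[0,1]$ nearest to $p_j(0)$.
Otherwise $\wh\eta_{n,j}(x)\triangleq0$.
The classifier is $\wh f_n(x)\triangleq\arg\max_j\wh\eta_{n,j}(x)$, with ties broken by any measurable rule.
We denote the estimation error by
\[
e(x)\triangleq\max_j|\wh\eta_{n,j}(x)-\eta_j(x)|.
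\]

The conditions on the kernel listed in \cite{Dinh} are
\begin{equation}
\label{eq:kernel}
\begin{gathered}
K\ge c\,\mb 1_{B(0,c)}\text{ for some }c>0,\qquad\int K(u)\,du=1,\\
\sup_u\,(1+\|u\|^{2\beta})K(u)<\infty,\qquad\int(1+\|u\|^{4\beta})K^2(u)\,du<\infty.
\end{gathered}
\end{equation}
We assume these together with
\begin{equation}
\label{eq:moment}
\int(1+\|u\|)^{\beta+\ell}K(u)\,du<\infty.
\end{equation}
This is the integral behind the bias estimate $|\mb ET_1^{(s,2)}|\le c_8h^\beta$, which is asserted without proof in Section 7.1 of \cite{Dinh}.
The following proposition shows that it cannot be omitted.
It is proved in Section \ref{sec:counter} and is not used in the proofs of the rates.

\begin{proposition}
\label{prop:counter}
Let $d=1$, $m=2$ and $0<\gamma<\beta\le1/4$.
The kernel $K(u)=\frac\gamma2(1+|u|)^{-1-\gamma}$ satisfies \eqref{eq:kernel}.
There are a constant $c'>0$ and a distribution $\mb P$ satisfying the H\"older, strong density and margin assumptions with $\alpha=1$ such that, for iid data and any bandwidths $h\to0$ with $h\ge n^{-1/(2\beta+1)}$, we have $\mc E(\wh f_n)\ge c'h^{2\gamma}$ for all large $n$.
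\end{proposition}

Read literally, Theorems 1 and 2 of \cite{Dinh} would give $\mc E(\wh f_n)=O(h^{2\beta})$ in this example.

\section{Fast Rates For Exponentially Strongly Mixing Data}
\label{sec:mixing}

We first state three lemmas.
They do not require stationarity and will be used again in Section \ref{sec:drift}.
Choose an integer $1\le b\le n$, to be thought of as a lag at which the data are nearly independent, and suppose that for some constant $D$,
\begin{equation}
\label{eq:lag}
N=\lfloor n/b\rfloor,\qquad h=N^{-1/(2\beta+d)},\qquad N^{q+1}\mix(b)\le D.
\end{equation}
Note that $h\le1$.
Below, $C$ denotes constants that depend only on $\alpha$, $\beta$, $d$, $L$, $C_0$, $c_0$, $\mu_{\min}$, $\mu_{\max}$, $K$, $c$ and $D$.
In particular, they do not depend on $n$, $m$ or $x$.

Given a point $x$ and measurable functions $V_i$ of $Z_i$, define the \emph{kernel average}
\[
\av{V_i}\triangleq\frac1{nh^d}\sum_{i=1}^nK(U_i)V_i.
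\]
The first lemma is the only place where the dependence between the data matters.
Its proof is in Section \ref{sec:average}.

\begin{lemma}
\label{lem:average}
Assume \eqref{eq:lag}. If $|V_i|\le(1+\|U_i\|)^{2\beta}$ for all $i$, then
\[
\bigl\|\av{V_i}-\mb E\av{V_i}\bigr\|_q\le Ch^\beta.
\]
\end{lemma}

The second lemma controls the estimators of all classes at once.
Its proof is in Section \ref{sec:error}.

\begin{lemma}
\label{lem:error}
Assume \eqref{eq:lag} and $h\le r_0/c$. Then $\|e(x)\|_q\le C(h^\beta+\bar\delta_n)$ for all $x\in A$.
\end{lemma}

The third lemma passes from estimation to classification (compare \cite[Lemma A.4]{PS}).
Its proof is in Section \ref{sec:margin}.

\begin{lemma}
\label{lem:margin}
If $\epsilon>0$ and $\|e(x)\|_q\le\epsilon/2$ for all $x\in A$, then
\[
\mc E(\wh f_n)\le\frac{q-1}{q-1-\alpha}\,C_0\,\epsilon^{1+\alpha}.
\]
\end{lemma}

Now suppose that every $Z_i$ has distribution $\mb P$ and that the sequence is exponentially strongly mixing: for some $C_1,C_2,C_3>0$,
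\begin{equation}
\label{eq:mixing}
\mix(k)\le C_1\exp(-C_2k^{C_3})\qquad\text{for all }k\ge1.
\end{equation}
The effective sample size is $n_e\triangleq\bigl\lfloor n/\lceil(8n/C_2)^{1/(C_3+1)}\rceil\bigr\rfloor$.
The lemmas give Theorem 1 of \cite{Dinh}.

\begin{theorem}
\label{thm:mixing}
Let $\wh f_n$ be trained on such a sequence with $h=n_e^{-1/(2\beta+d)}$.
There is a constant $C_4$, independent of $n$ and $m$, such that whenever $n_e\ge1$ and $h\le r_0/c$,
\[
\mc E(\wh f_n)\le C_4\,n_e^{-\beta(1+\alpha)/(2\beta+d)}.
\]
\end{theorem}

\begin{proof}
Take $b=\lceil(8n/C_2)^{1/(C_3+1)}\rceil$, so that $N=n_e\le n\le C_2b^{C_3+1}$.
Then \eqref{eq:lag} holds with $D=\sup_{k\ge1}(C_2k^{C_3+1})^{q+1}C_1\exp(-C_2k^{C_3})<\infty$.
Since $\bar\delta_n=0$, Lemmas \ref{lem:error} and \ref{lem:margin} give $\mc E(\wh f_n)\le Ch^{\beta(1+\alpha)}$.
\qed
\end{proof}

\section{Fast Rates For a Drifting Concept}
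\label{sec:drift}

Next suppose that the $Z_i$ are independent and that their label distributions approach that of the test data.
Theorem 2 of \cite{Dinh} assumes $\delta_i=O(i^{-(\beta+d)/(2\beta+d)})$.
The same lemmas give its conclusion under a weaker assumption.

\begin{theorem}
\label{thm:drift}
Let the $Z_i$ be independent with $\delta_i\le C_5\,i^{-\beta/(2\beta+d)}$ for all $i$, and let $\wh f_n$ be trained with $h=n^{-1/(2\beta+d)}$.
There is a constant $C_6$, depending on $C_5$ but not on $n$ or $m$, such that whenever $h\le r_0/c$,
\[
\mc E(\wh f_n)\le C_6\,n^{-\beta(1+\alpha)/(2\beta+d)}.
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:lag} holds with $b=1$ and $D=0$.
Moreover, we have $\bar\delta_n\le\frac{C_5}n\int_0^nt^{-\beta/(2\beta+d)}\,dt\le2C_5h^\beta$.
Apply Lemmas \ref{lem:error} and \ref{lem:margin}.
\qed
\end{proof}

\section{Remarks}

The quantity $n_e$ comes from the Bernstein inequality of \cite{MM} and plays no special role in our proof.
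Under \eqref{eq:mixing}, the lag $b=\lceil((q+1)C_2^{-1}\log n)^{1/C_3}\rceil$ satisfies \eqref{eq:lag} with $D=C_1$ for large $n$.
With the corresponding bandwidth, we get
\[
\mc E(\wh f_n)=O\Bigl(\bigl((\log n)^{1/C_3}/n\bigr)^{\beta(1+\alpha)/(2\beta+d)}\Bigr).
\]
This is the iid rate up to a logarithmic factor, whereas $n_e$ has order $n^{C_3/(C_3+1)}$.
For $C_3\ge1$, effective sample sizes that lose only a logarithmic factor have been used for other learning methods, by way of sharper Bernstein inequalities \cite{HFSS}.

In \cite{Dinh}, a tail bound for a fixed class is applied to the random class $\wh f_n(x)$.
A union bound justifies this, but makes the constant depend on $m$.
The random signs in Section \ref{sec:error} serve only to avoid that dependence.
On the other hand, our argument does not recover the exponential tail bounds that \cite{AT,Dinh} obtain as intermediate results.

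Condition \eqref{eq:moment} is used once, in \eqref{eq:bias}, where only $\|u\|\le\mathrm{diam}(A)/h$ contributes.
Let $\kappa_h$ be the integral \eqref{eq:moment} restricted to that range.
For any kernel satisfying just \eqref{eq:kernel}, the proofs of both theorems therefore give
\[
\mc E(\wh f_n)=O\bigl(((1+\kappa_h)h^\beta)^{1+\alpha}\bigr).
\]
In Proposition \ref{prop:counter}, $\kappa_h$ has order $h^{\gamma-\beta}$, so this bound is attained.
One may also replace \eqref{eq:moment} by the bias estimate of \cite{Dinh} itself, which reads $\|\mb E\mb a_j\|=O(h^\beta)$ in the notation of Section \ref{sec:error}.
Lemma \ref{lem:average} then gives $\|\mb a_j\|_q=O(h^\beta)$, and \eqref{eq:key} yields both rates, with a constant depending on $m$.
Thus we cover every case in which that estimate is valid.

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:average}}
\label{sec:average}

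By \eqref{eq:kernel}, the function $G(u)\triangleq(1+\|u\|)^{2\beta}K(u)$ is bounded and square integrable.
Put $H\triangleq2\sup G+(\mu_{\max}\int G^2)^{1/2}$ and
\[
W_i\triangleq\frac{h^\beta}H\bigl(K(U_i)V_i-\mb E[K(U_i)V_i]\bigr).
\]
Since $U_i$ has density at most $\mu_{\max}h^d$, we have
\[
\mb EW_i=0,\qquad|W_i|\le1,\qquad\mb EW_i^2\le h^{2\beta+d}=1/N.
\]
Also $\av{V_i}-\mb E\av{V_i}=Hh^\beta\frac Nn\sum_iW_i$ and $\frac Nn\le\frac1b$.
By the triangle inequality, it suffices to bound by a constant the $L^q$ norm of the sum of the $W_i$ over each of the $b$ residue classes of $i$ modulo $b$.

A class has at most $N+1$ terms.
Let $W$ be one of them and let $S$ be the sum of the earlier terms of its class, so that $|S|\le N$.
As $q$ is even and $|W|\le1$, the binomial theorem gives
\begin{equation}
\label{eq:binomial}
(S+W)^q\le S^q+qS^{q-1}W+2^q(1+S^q)W^2.
\end{equation}
The indices in $S$ precede that of $W$ by at least $b$.
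So if $F$ is a function of $S$ with $|F|\le N^q$ and $F'$ is a function of $W$ with $|F'|\le1$, then by Fubini's theorem,
\[
|\Cov(F,F')|=\Bigl|\int_{-N^q}^{N^q}\!\int_{-1}^1\Cov(\mb 1_{\{F>s\}},\mb 1_{\{F'>t\}})\,dt\,ds\Bigr|\le4N^q\mix(b)\le\frac{4D}N.
\]
Hence $\mb E[S^{q-1}W]\le4D/N$ and $\mb E[S^qW^2]\le(\mb ES^q+4D)/N$.
Taking expectations in \eqref{eq:binomial}, we obtain
\[
1+\mb E(S+W)^q\le(1+C'/N)(1+\mb ES^q),\qquad C'\triangleq4qD+2^q(1+4D).
\]
Starting from $S=0$ and iterating, the sum over the class has $q$-th moment at most $(1+C'/N)^{N+1}\le\exp(2C')$.
\qed

\subsection{Proof of Lemma \ref{lem:error}}
\label{sec:error}

Fix $x\in A$.
Let $\phi(u)$ be the vector of all monomials in $u$ of degree at most $\ell$, so that $\|\phi(u)\|\le C(1+\|u\|)^\ell$.
Define
\[
\wh{\mb B}\triangleq\av{\phi(U_i)\phi(U_i)^\top},\qquad\mb B\triangleq\mb E\wh{\mb B},\qquad
\mb a_j\triangleq\av{(\mb 1_{\{Y_i=j\}}-\eta_{j,x}(X_i))\,\phi(U_i)}.
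\]

\paragraph{The matrix $\mb B$.}
As in \cite{AT}, compactness bounds $\mb B$ from below.
The set $\{u\in B(0,c):x+hu\in A\}$ has volume at least $\omega\triangleq c_0\vol B(0,c)$, because $ch\le r_0$.
So for every unit vector $v$,
\[
v^\top\mb Bv=\int(v^\top\phi(u))^2K(u)\mu(x+hu)\,du\ge c\mu_{\min}\inf_T\int_T(v^\top\phi(u))^2\,du,
\]
where $T$ ranges over the subsets of $B(0,c)$ of volume at least $\omega$.
The infimum is continuous in $v$, since the integrals are uniformly Lipschitz on the unit sphere.
It is also positive.
Indeed, a nonzero polynomial vanishes only on a null set, so for some $t>0$ the set $\{u\in B(0,c):|v^\top\phi(u)|\le t\}$ has volume at most $\omega/2$, and then each integral is at least $t^2\omega/2$.
Minimizing over the sphere gives $\lambda>0$, independent of $x$ and $h$, with $\|\mb Bv\|\ge\lambda\|v\|$ for all $v$.

\paragraph{A deterministic inequality.}
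We claim that for every sample,
\begin{equation}
\label{eq:key}
\lambda\,e(x)\le\max_j\|\mb a_j\|+\|\wh{\mb B}-\mb B\|.
\end{equation}
If $\wh{\mb B}v=0$ for a unit vector $v$, then $\|\wh{\mb B}-\mb B\|\ge\|\mb Bv\|\ge\lambda$, and \eqref{eq:key} follows from $e(x)\le1$.
Otherwise each $p_j$ is unique.
Write $p_j(u)-\eta_{j,x}(x+hu)=\theta^\top\phi(u)$.
Setting $u=0$ and clipping show that $|\wh\eta_{n,j}(x)-\eta_j(x)|\le\min(1,\|\theta\|)$.
The normal equations read $\wh{\mb B}\theta=\mb a_j$, so
\[
\lambda\|\theta\|\le\|\mb B\theta\|\le\|\mb a_j\|+\|\wh{\mb B}-\mb B\|\,\|\theta\|.
\]
Dividing by $\max(1,\|\theta\|)$ proves \eqref{eq:key}.

\paragraph{Taking moments.}
By the H\"older assumption, $\|\mb a_j\|\le\|\xi_j\|+\rho$, where
\[
\xi_j\triangleq\av{(\mb 1_{\{Y_i=j\}}-\eta^i_j(X_i))\,\phi(U_i)},\qquad
\rho\triangleq\av{(\delta_i+Lh^\beta\|U_i\|^\beta)\,\|\phi(U_i)\|}.
\]
Since $\ell\le\beta$, Lemma \ref{lem:average} applies to each entry of $\wh{\mb B}$ and to a constant multiple of $\rho$.
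Thus $\|\wh{\mb B}-\mb B\|_q+\|\rho-\mb E\rho\|_q\le Ch^\beta$.
By \eqref{eq:moment},
\begin{equation}
\label{eq:bias}
\mb E\rho=\int(\bar\delta_n+Lh^\beta\|u\|^\beta)\,\|\phi(u)\|\,K(u)\mu(x+hu)\,du\le C(\bar\delta_n+h^\beta).
\end{equation}
Finally, let $s_1,\ldots,s_m$ be independent uniform signs, independent of the data.
Since $\xi_k=\mb E_s[s_k\sum_js_j\xi_j]$, Jensen's inequality gives $\max_k\|\xi_k\|^q\le\mb E_s\|\sum_js_j\xi_j\|^q$.
For fixed signs,
\[
\sum_js_j\xi_j=\av{(s_{Y_i}-\mb E[s_{Y_i}\mid X_i])\,\phi(U_i)}
\]
has mean zero, and the factor in front of $\phi(U_i)$ is at most $2$ in absolute value.
By Lemma \ref{lem:average}, applied to each coordinate, its $L^q$ norm is at most $Ch^\beta$.
Averaging over the signs gives $\mb E\max_k\|\xi_k\|^q\le(Ch^\beta)^q$.
The lemma follows by taking $L^q$ norms in \eqref{eq:key}.
\qed

\subsection{Proof of Lemma \ref{lem:margin}}
\label{sec:margin}

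Fix $x\in A$ and let $r\triangleq\eta_{(1)}(x)-\eta_{\wh f_n(x)}(x)$.
Since $\wh f_n(x)$ maximizes the estimates, $0\le r\le2e(x)$, and so $\mb Er\le\|r\|_q\le\epsilon$.
Moreover, either $r=0$ or $r\ge\Delta(x)$, and so $\Delta(x)^{q-1}\mb Er\le\mb Er^q\le\epsilon^q$.
Inserting these two bounds in \eqref{eq:risk}, with the convention $\epsilon/0=\infty$, we get
\begin{align*}
\mc E(\wh f_n)&\le\epsilon\int\min\bigl(1,(\epsilon/\Delta)^{q-1}\bigr)\,d\mb P_X
=\epsilon\int_0^1\mb P_X\bigl(\Delta\le\epsilon\,t^{-1/(q-1)}\bigr)\,dt\\
&\le C_0\,\epsilon^{1+\alpha}\int_0^1t^{-\alpha/(q-1)}\,dt.
\end{align*}
The last integral equals $(q-1)/(q-1-\alpha)$.
\qed

\subsection{Proof of Proposition \ref{prop:counter}}
\label{sec:counter}

The kernel integrates to one and is at least $\gamma/8$ on $[-1,1]$.
It satisfies the last two conditions in \eqref{eq:kernel} because $4\beta\le1$.
Let $X$ be uniform on $A=[-1,2]$.
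Let $\eta_1(x)=1/2+x/4$ on $A$, extended continuously by constants, and let $\eta_2=1-\eta_1$.
The H\"older assumption holds with $L=1$, and the strong density assumption holds with $c_0=1/2$ and $r_0=1$.
Since $\Delta(x)=|x|/2$ on $A$, the margin assumption holds with $\alpha=1$ and $C_0=4/3$.

Here $\ell=0$, so $\wh f_n(x)=1$ whenever $Q\triangleq\av{\mb 1_{\{Y_i=1\}}-\mb 1_{\{Y_i=2\}}}$ is positive.
Let $h\le1$, $t\triangleq\gamma h^\gamma/36$, and $K_h(v)\triangleq K(v/h)/h=\frac\gamma2h^\gamma(h+|v|)^{-1-\gamma}$.
Then $K_h\ge2t$ on $[1,2]$.
For $x\in[-t,0)$, the symmetry of $K_h$ gives
\[
6\,\mb EQ=\int_{-1-x}^{2-x}(x+v)K_h(v)\,dv\ge x+\int_{1+x}^{2-x}vK_h(v)\,dv\ge-t+2t=t.
\]
Also $\Var Q\le1/(nh)\le h^{2\beta}$, because $\int K^2\le1$.
By Chebyshev's inequality, $\mb P(Q\le0)\le36h^{2\beta}/t^2$, which is at most $1/2$ for large $n$ since $\gamma<\beta$.
Thus each $x\in[-t,0)$ receives label $1$ with probability at least $1/2$, although $f^*(x)=2$.
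By \eqref{eq:risk},
\[
\mc E(\wh f_n)\ge\frac12\int_{-t}^0\frac{|x|}2\,\frac{dx}3=\frac{t^2}{24},
\]
which is a constant multiple of $h^{2\gamma}$.
\qed

\end{document}
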